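# Dimension-free Certification of Transport Bounds for Large-margin Linear Classifiers, with a Nearly Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-aware transport bounds control the target risk of a linear classifier, but the plug-in value of their transport term can converge as slowly as $1/\sqrt{\log n}$. We show that such a bound can nevertheless be certified at a polynomial, dimension-free rate.

Consider data in the Euclidean unit ball of $\mathbb R^d$ and a source domain separable with margin $\gamma$. We give a convex program on $n$ labeled source points and $n$ unlabeled target points, solvable in polynomial time. With high probability, its value is at most the population transport term and can replace that term in the bound, both up to $O(n^{-c\sqrt\gamma}/\gamma)$. Accuracy $\varepsilon\le\gamma\le1/2$ therefore costs time $\mathrm{poly}(d)\,(1/\varepsilon)^{O(1/\sqrt\gamma)}$.

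For small $\gamma$ and $\varepsilon\le\gamma^{20}$, we prove that statistical query algorithms need complexity $(1/\varepsilon)^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$. This holds even if their certificate must be small only when the two marginals coincide.

## 1. Introduction

A classifier is often deployed on data that differ from those it was trained on, and labels for the new data are usually missing. Unsupervised domain adaptation (DA) studies this situation through a labeled source domain and an unlabeled target domain. Since the target risk cannot be measured, one would like to compute from the data a number that bounds it and is small whenever the shift is harmless. We call such a number a certificate.

DA theory bounds the target risk by a source risk, an alignment term and a non estimable joint error (Ben-David et al., 2010; Mansour et al., 2009). Alignment terms based on optimal transport (OT) are attractive because they remain small when points move slightly, even if the supports become disjoint (Redko et al., 2017). Dhouib et al. (2020) combined transport with margins: one plan is chosen, and an adversary evaluates it on the worst hypothesis of a class. They argued that a large source margin helps adaptation and that this minimax form counters the curse of dimensionality. They left the finite-sample analysis open.

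On the algorithmic side, certificates are studied in PQ learning (Goldwasser et al., 2020) and in testable learning with distribution shift (Klivans et al., 2024). There, an algorithm must accept marginals that are equal, or close in total variation (Goel et al., 2024), but it may reject an arbitrarily small translation. Klivans et al. (2026) showed that, without distributional assumptions, the problem for halfspaces inherits the hardness of learning DNF formulas, even with a margin.

This paper asks how much it costs to certify a transport bound and how the margin enters that cost. For linear classifiers on the Euclidean unit ball, our contributions are the following.

1. We define a convex empirical alignment term that is small whenever the population minimax transport cost is small, and that still bounds the target margin violation rate. If the source is separable with margin $\gamma$, the remainder is $O(n^{-c\sqrt\gamma}/\gamma)$. For a general source it is $O(n^{-c\gamma}/\gamma^2)$, with a hinge loss in the joint error.
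2. We compute this term in time polynomial in $n$ and $d$, although it involves moments of order $\log n$. In the separable case, accuracy $\varepsilon\le\gamma\le1/2$ costs $\mathrm{poly}(d)\,(1/\varepsilon)^{O(1/\sqrt\gamma)}$. Thus $1/\sqrt\gamma$ takes the place of the dimension in the usual rate for empirical OT.
3. We prove that statistical query algorithms cannot improve this exponent by more than a factor $O(\log(1/\gamma))$, for small $\gamma$ and $\varepsilon\le\gamma^{20}$. Under an exponential lattice assumption, every algorithm needs time $2^{\Omega(1/\sqrt\gamma)}$ already at accuracy $\gamma^{1/4}/10$.

Section 2 fixes notation and reviews the closest results. Section 3 presents the new term and its guarantee, Section 4 the algorithm, and Section 5 the lower bounds. Complete proofs are in the supplementary material.

## 2. Preliminary Knowledge

### 2.1. Problem setup and notations

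Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. The domains $\mathcal S$ and $\mathcal T$ are distributions on $\mathcal X\times\{-1,1\}$, with marginals $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$. We identify a linear hypothesis with a vector $w\in\mathcal X$. For a domain $\mathcal P$ and $\rho>0$, set

$$\mathrm{err}^\rho_{\mathcal P}(w)=\mathbb P_{\mathcal P}[y\langle w,x\rangle<\rho],\qquad \mathrm{err}_{\mathcal P}(w)=\mathbb P_{\mathcal P}[y\langle w,x\rangle\le0].$$

Throughout, $0<\gamma\le1$, logarithms are natural, and $c,C$ are positive absolute constants. The source is *$\gamma$-separable* if $\mathrm{err}^\gamma_{\mathcal S}(w)=0$ for some $w\in\mathcal X$. Our two non estimable terms are

$$\lambda_\gamma=\inf\{\mathrm{err}_{\mathcal T}(w):w\in\mathcal X,\ \mathrm{err}^\gamma_{\mathcal S}(w)=0\},$$

$$\lambda'_\gamma=\inf_{w\in\mathcal X}\Big\{\mathrm{err}_{\mathcal T}(w)+\frac2\gamma\,\mathbb E_{\mathcal S}(\gamma-y\langle w,x\rangle)_+\Big\}.$$

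As in Dhouib et al. (2020), the joint hypothesis needs a margin only on the source.

A *partial plan* between two distributions is a nonnegative measure $\Gamma$ on $\mathcal X^2$ whose marginals are dominated by them. Its mass is $|\Gamma|$, and its adversarial cost is

$$\mathrm{cost}(\Gamma)=\sup_{w\in\mathcal X}\int|\langle w,x-x'\rangle|\,d\Gamma(x,x').$$

Let $W$ be the infimum of this cost over plans of mass one between $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$. It is a first-order analogue of the subspace robust distance of Paty & Cuturi (2019), and is at most the Wasserstein distance $W_1$. It can be much smaller: independent isotropic noise of constant length costs $O(1/\sqrt d)$. We write $\mathrm{TV}$ for the total variation distance between the two marginals.

### 2.2. Background on certification

Our lower bounds concern the following weak task, a form of distribution-free testable learning with distribution shift.

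**Definition 1.** A *$(\gamma,\varepsilon)$-certifier* has access to $\mathcal S$ and $\mathcal D_{\mathcal T}$. It is promised that some $w\in\mathcal X$ satisfies $\mathrm{err}^\gamma_{\mathcal S}(w)=\mathrm{err}_{\mathcal T}(w)=0$. It returns an arbitrary classifier and a number $B$ such that, with probability at least $2/3$, both of the following hold:

- the target error of the classifier is at most $B$;
- if $\mathcal D_{\mathcal S}=\mathcal D_{\mathcal T}$, then $B\le\varepsilon$.

Kalai & Kanade (2021) reduce PQ learning, and hence this task, to reliable learning. The agnostic kernel method of Shalev-Shwartz et al. (2011) has an exponent of order $1/\gamma$. One-sided Chebyshev approximation gives a square-root saving, used by Klivans & Servedio (2008) for intersections of halfspaces and by Kanade & Thaler (2014) for reliable learning.

We use the same polynomial, and our upper bound for Definition 1 alone follows that line of work. To our knowledge, the tolerance to transport and the lower bound with $\log(1/\varepsilon)$ in the exponent are new.

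Our relaxation draws on the moment hierarchy (Lasserre, 2001), applied to OT by Mula & Nouy (2022) and Khoo & Tang (2025). It also draws on barycentric transport costs (Gozlan et al., 2017). Vacher et al. (2021) use kernel sums of squares to estimate OT between smooth densities. We assume no smoothness.

## 3. Certifying the Target Margin Violation Risk

### 3.1. A population bound based on transport

Fix $h\in\mathcal X$. Let $\mu$ be the law of $z=yx$ under $\mathcal S$. Let $\nu_h$ be the law, for $x'\sim\mathcal D_{\mathcal T}$, of

$$z'=\begin{cases}\mathrm{sgn}(\langle h,x'\rangle)\,x'&\text{if }|\langle h,x'\rangle|\ge\gamma/4,\\0&\text{otherwise.}\end{cases}$$

Both laws can be sampled without target labels. Our population alignment term is

$$\Delta_\gamma(h)=\inf_\Gamma\Big\{1-|\Gamma|+\frac3\gamma\,\mathrm{cost}(\Gamma)\Big\},$$

where $\Gamma$ ranges over partial plans between $\mu$ and $\nu_h$. This adapts the task-dependent term of Dhouib et al. (2020). We weight points by signs instead of scores, allow mass to be discarded, and use the Euclidean ball as adversary where their algorithm uses the $\ell_1$ ball.

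**Proposition 1.** *For every $h\in\mathcal X$,*

$$\Delta_\gamma(h)\le \mathrm{err}^{\gamma/2}_{\mathcal S}(h)+\min\{\mathrm{TV},\,7W/\gamma\}.$$

*If $\mathcal S$ is $\gamma$-separable, then also $\mathrm{err}^{\gamma/4}_{\mathcal T}(h)\le\Delta_\gamma(h)+\lambda_\gamma$.*

*Proof idea.* A point loses its margin only if it moves by order $\gamma$ in the relevant direction. Markov's inequality bounds the mass of such points. □

**Remark 1.** Plugging in empirical measures gives a poor certificate. Let both domains be the law of $x=(y,u/\sqrt D)/\sqrt2$, where $(y,u)$ is uniform on $\{\pm1\}^{1+D}$ and $D=\lceil32\log n\rceil$. For $h$ the first basis vector, $\Delta_\gamma(h)=0$.

Draw $n$ signed points from each domain. By Hoeffding's inequality, with probability at least $1-n^{-2}$, every source point differs from every target point in at least $D/4$ coordinates. Averaging over coordinate directions shows that every empirical partial plan has cost at least $|\Gamma|/\sqrt{8D}$. The plug-in value is therefore at least $\min\{1,c/(\gamma\sqrt{\log n})\}$.

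### 3.2. A convex alignment term based on relaxed transport

The plug-in fails because the source point that a target point should be matched with is almost never in the sample. We will describe this missing point by relaxed moments, and require only that the descriptions agree with the source sample on average.

Draw independent samples $z_1,\dots,z_n\sim\mu$ and $z'_1,\dots,z'_n\sim\nu_h$, with $n\ge2$. Set

$$k=\Big\lceil\frac{\log n}{50}\Big\rceil,\qquad K=40\cdot324^k,\qquad \Phi(z)=(1,z)^{\otimes k},\qquad \widehat\Sigma=\frac1n\sum_{l=1}^n\Phi(z_l)\otimes\Phi(z_l).$$

Note that $\|\Phi(z)\|^2\le2^k$ on $\mathcal X$. We identify operators on $(\mathbb R^{d+1})^{\otimes k}$ with tensors of order $2k$. Let $\mathrm{Sym}$ be the orthogonal projection onto fully symmetric tensors of order $2k$.

Each polynomial $F$ of degree at most $2k$ has a unique symmetric tensor $\mathbf F$ with $F(z)=\langle\mathbf F,(1,z)^{\otimes2k}\rangle$. For an operator $M$, define

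$$\widetilde{\mathbb E}_M[F]=\langle M,\mathbf F\rangle.$$

When $M=\Phi(v)\otimes\Phi(v)$, this is evaluation at $v$.

We need two norms on $n$-tuples of vectors:

$$\sigma(v)=\sup_{\|u\|\le1}\Big(\frac1n\sum_i\langle u,v_i\rangle^2\Big)^{1/2},\qquad N(v)=\frac1n\max_{X\succeq0,\ X_{ii}=1}\Big(\sum_{i,j}X_{ij}\langle v_i,v_j\rangle\Big)^{1/2}.$$

The quantity $n\sigma(v)^2$ is the largest eigenvalue of the Gram matrix of the $v_i$. Nesterov (1998) proved that, for $G\succeq0$, the maximum of $\langle X,G\rangle$ over $X\succeq0$ with unit diagonal is at most $\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Gs$. Consequently,

$$\sup_{\|w\|\le1}\frac1n\sum_i|\langle w,v_i\rangle|\ \le\ N(v)\ \le\ \frac32\sup_{\|w\|\le1}\frac1n\sum_i|\langle w,v_i\rangle|.\tag{1}$$

Let $V=\mathrm{span}\{\Phi(z_1),\dots,\Phi(z_n)\}$. Our variables are positive semidefinite operators $M_1,\dots,M_n$ supported on $V$, each of trace at most $2^k$. They determine a mass, a displacement and a symmetry defect for each target point:

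$$a_i=\widetilde{\mathbb E}_{M_i}[1],\qquad \xi_i=\widetilde{\mathbb E}_{M_i}[z]-a_iz'_i,\qquad R_i=M_i-\mathrm{Sym}\,M_i.$$

With $\overline M=\frac1n\sum_iM_i$, we define $\widehat\Delta_\gamma(h)$ as the minimum of the convex function

$$J=\frac1n\sum_i(1-a_i)_++\frac2\gamma N(\xi)+\frac{2K}\gamma\Big(\sigma(R)+\big\|(\overline M-\widehat\Sigma)_+\big\|_{\mathrm{op}}\Big).\tag{2}$$

The first two terms charge for discarded mass and for transport. The last asks the $M_i$ to behave like moment matrices whose average is dominated by that of the source.

**Theorem 1.** *Let $h\in\mathcal X$ be chosen independently of the two samples. With probability at least $1-1/n$, the following hold.*

*(a) For arbitrary domains,*

$$\widehat\Delta_\gamma(h)\le\Delta_\gamma(h)+\frac C\gamma\,n^{-1/10}.$$

*(b) If $\mathcal S$ is $\gamma$-separable,*

$$\mathrm{err}^{\gamma/4}_{\mathcal T}(h)\le\widehat\Delta_\gamma(h)+\lambda_\gamma+\frac C\gamma\,n^{-\sqrt\gamma/50}.$$

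*(c) For arbitrary domains,*

$$\mathrm{err}^{\gamma/4}_{\mathcal T}(h)\le\widehat\Delta_\gamma(h)+\lambda'_\gamma+\frac C{\gamma^2}\,n^{-\gamma/500}.$$

*Proof idea.* For (a), take the unseen source partners given by a population plan and project their features onto $V$. Each residual may be long, but together they have small variance in every direction, and this is all that (2) measures. For (b) and (c), majorize the hinge function by a polynomial. A univariate polynomial inequality has a sum-of-squares proof, so it also applies to the $M_i$. □

The term $\widehat\Delta_\gamma(h)$ is not an estimator of $\Delta_\gamma(h)$ and may be smaller. What the theorem shows is that it can replace $\Delta_\gamma(h)$ in the bound, at the price of a remainder that depends neither on the dimension nor on the distributions.

The rates in (b) and (c) differ because of the polynomial. On a separable source, it may grow rapidly on the wrong side of the margin, where the source has no mass. On a general source, it must follow the hinge function on both sides.

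## 4. Certification Algorithm

### 4.1. Computing the alignment term

A full moment matrix of order $k$ has $\binom{d+k}{k}$ rows. Restricting to $V$ leaves at most $n$.

**Proposition 2.** *The value $\widehat\Delta_\gamma(h)$ can be computed to within $1/n$ using $\mathrm{poly}(n,d,\log(1/\gamma))$ arithmetic operations. The computation uses the signed sample points only through their inner products.*

*Proof idea.* The compression of $\mathrm{Sym}$ to $V\otimes V$ has an explicit kernel formula. □

### 4.2. Application to linear classification

On a separable source, we first learn a large-margin $h$ from a separate source sample. We then solve (2) and report its value plus $\varepsilon/2$.

**Theorem 2.** *Let $0<\varepsilon\le\gamma\le1/2$, let $\mathcal S$ be $\gamma$-separable, and let $\mathcal T$ be arbitrary. This algorithm uses $(1/\varepsilon)^{O(1/\sqrt\gamma)}$ samples and $\mathrm{poly}(d)\,(1/\varepsilon)^{O(1/\sqrt\gamma)}$ arithmetic operations. With probability at least $0.9$, its output $(h,B)$ satisfies*

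$$\mathrm{err}^{\gamma/4}_{\mathcal T}(h)\le B+\lambda_\gamma,\qquad B\le\min\{\mathrm{TV},\,7W/\gamma\}+\varepsilon.$$

*Proof idea.* Combine Proposition 1, Theorem 1 and a standard margin bound for $h$. □

In particular, the algorithm is a $(\gamma,\varepsilon)$-certifier. For comparison, Remark 1 shows that the plug-in approach can need $\exp(\Omega(\gamma^{-2}\varepsilon^{-2}))$ samples for the same accuracy.

## 5. Near-optimality of the Exponent

### 5.1. Statistical query algorithms

In the statistical query model (Kearns, 1998), an algorithm submits a function with values in $[-1,1]$. It receives the expectation of that function under $\mathcal S$ or $\mathcal D_{\mathcal T}$, as it chooses, up to an adversarial error called the tolerance. We say that it has *complexity $Q$* if it makes at most $Q$ adaptive queries of tolerance $1/Q$. Its other computations are unrestricted.

**Theorem 3.** *Let $\gamma\le1/16000$ and $\varepsilon\le\gamma^{20}$. In some dimension $d=O(\gamma^{-1}\log(1/\varepsilon))$, every statistical query $(\gamma,\varepsilon)$-certifier has complexity*

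$$Q\ge(1/\varepsilon)^{c/(\sqrt\gamma\,\log(1/\gamma))}.$$

*Proof idea.* A parity constraint on about $1/\sqrt\gamma$ signs keeps their sum away from zero, and squaring the sum gives a margin. We average $m$ such squares and tie the $m$ parities together by an error-correcting code. Its distance preserves the margin. Its dual distance forces a useful query to find $\Omega(m)$ hidden parities at once. □

The single-block construction is closely related to the lower bounds for intersections of halfspaces of Tiegel (2024) and Patel & Vempala (2026, Appendix A). Hiding a constraint behind limited independence is familiar from planted satisfiability (Feldman et al., 2015). Here the combination multiplies the exponent by $\log(1/\varepsilon)/\log(1/\gamma)$ at only a constant loss in margin.

The theorem rules out statistical query complexity $f(\gamma)\,\mathrm{poly}(d,1/\varepsilon)$ for every function $f$. It is nearly attained within the same model.

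**Proposition 3.** *For $0<\varepsilon\le\gamma\le1/2$, there is a statistical query $(\gamma,\varepsilon)$-certifier of complexity $\mathrm{poly}(d)\,(1/\varepsilon)^{O(1/\sqrt\gamma)}$.*

*Proof idea.* Compare the moment tensors of $\mu$ and $\nu_h$ along a random direction. □

### 5.2. General algorithms

Parities can be learned by Gaussian elimination, so the instances of Theorem 3 say nothing about unrestricted algorithms. For those we have a weaker, conditional bound.

The continuous learning with errors problem (CLWE) in dimension $D$ asks to distinguish two distributions of pairs $(g,\theta)$, where $g\sim\mathcal N(0,I_D)$. In the first, $\theta$ is independent of $g$ and uniform modulo one. In the second,

$$\theta=\sqrt D\,\langle v,g\rangle+e\pmod1,$$

with a hidden uniformly random unit vector $v$ and fresh noise $e\sim\mathcal N(0,D^{-2})$. Bruna et al. (2021) support its hardness by a quantum reduction from worst-case lattice problems. Exponential hardness is an assumption.

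**Proposition 4.** *Assume that solving this problem with constant advantage takes time $2^{\Omega(D)}$. Then every $(\gamma,\gamma^{1/4}/10)$-certifier takes time $2^{\Omega(1/\sqrt\gamma)}$ in dimension $O(1/\gamma)$, counting the time to evaluate its classifier.*

*Proof idea.* Selecting samples by their phase $\theta$ removes a slab around $v^\perp$. The quadratic lift, as in Tiegel (2024), turns the empty slab into a margin. □

## 6. Conclusion and Future Perspectives

For Euclidean linear classifiers on a separable source, a minimax transport bound can be certified at a polynomial rate in any dimension. The time needed for accuracy $\varepsilon$ has exponent $O(1/\sqrt\gamma)$, and statistical query algorithms can save at most a factor $O(\log(1/\gamma))$ in it.

Three questions remain: closing this logarithmic gap, extending the full lower bound to general algorithms, and deciding whether the slower rate of Theorem 1(c) is necessary on a non-separable source. Our constants are not optimized, and we make no claim about the practical performance of (2).

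# Supplementary Material

## A. Proof of Proposition 1

Let $\Gamma$ be a partial plan between $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$. Attach to each pair $(x,x')$ a label $y\sim\mathcal S(\cdot\mid x)$. Delete the triples with

$$y\langle h,x\rangle<\gamma/2\qquad\text{or}\qquad|\langle h,x-x'\rangle|>\gamma/4.$$

By Markov's inequality, the deleted mass is at most $\mathrm{err}^{\gamma/2}_{\mathcal S}(h)+4\,\mathrm{cost}(\Gamma)/\gamma$.

On the remaining triples, $y\langle h,x'\rangle\ge\gamma/4$, so $z'=yx'$. The pairs $(yx,yx')$ thus form a partial plan between $\mu$ and $\nu_h$ of cost at most $\mathrm{cost}(\Gamma)$. Hence

$$\Delta_\gamma(h)\le\mathrm{err}^{\gamma/2}_{\mathcal S}(h)+1-|\Gamma|+7\,\mathrm{cost}(\Gamma)/\gamma.$$

Plans of mass one give the bound with $W$. The diagonal plan carried by $\min(\mathcal D_{\mathcal S},\mathcal D_{\mathcal T})$ gives the bound with $\mathrm{TV}$.

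For the second claim, consider a target example $(x',y)$ with $\langle w,z'\rangle>0$ and $y\langle w,x'\rangle>0$. Then $|\langle h,x'\rangle|\ge\gamma/4$ and $\mathrm{sgn}\langle h,x'\rangle=y$. Therefore, for every $w\in\mathcal X$,

$$\mathrm{err}^{\gamma/4}_{\mathcal T}(h)\le\nu_h[\langle w,z'\rangle\le0]+\mathrm{err}_{\mathcal T}(w).\tag{3}$$

Suppose $\langle w,z\rangle\ge\gamma$ holds $\mu$-almost surely. For any partial plan $\Gamma$ between $\mu$ and $\nu_h$, Markov's inequality bounds the first term on the right by $1-|\Gamma|+\mathrm{cost}(\Gamma)/\gamma$. Taking infima over $\Gamma$ and $w$ concludes the proof. □

## B. Proof of Theorem 1

### B.1. Two polynomials

Call a real polynomial $P$ *admissible* if it has degree at most $2k$, satisfies $P(t)\ge(\gamma/2-t)_+$ on all of $\mathbb R$, and is at most $36^k$ on $[-1,1]$.

**Lemma 1.** *For every integer $k\ge1$, there are admissible polynomials $P_1,P_2$ such that*

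- *$P_1\le4e^{-k\sqrt\gamma}$ on $[\gamma,1]$, and $P_1\ge1$ on $(-\infty,0]$;*
- *$P_2(t)\le(\gamma-t)_++\frac{120}\gamma e^{-k\gamma/10}$ on $[-1,1]$.*

*Proof.* The Chebyshev polynomials $T_j$ satisfy $|T_j|\le1$ on $[-1,1]$ and $T_j(s)\le(2s)^j$ for $s\ge1$. For $0\le u\le1/2$, they also satisfy

$$T_j(1+u)\ge\tfrac12(1+\sqrt{2u})^j\ge\tfrac12e^{j\sqrt{u/2}}.\tag{4}$$

Set

$$P_1(t)=\frac{T_k(1+\gamma-t)^2}{T_k(1+\gamma/2)^2}.$$

The facts above give both upper bounds on $P_1$. The roots of $T_k$ lie in $(-1,1)$ and are symmetric about zero, so $T_k(s)/s^k$ is nondecreasing for $s\ge1$. Hence, for $u=\gamma/2-t\ge0$,

$$P_1(t)\ge\Big(1+\frac u{1+\gamma/2}\Big)^{2k}\ge(1+2u/3)^2\ge\max\{1,u\}.$$

For $P_2$, let $j=\lfloor(k-1)/2\rfloor$ and

$$\kappa(s)=T_j\Big(1+\frac{(\gamma/4)^2-(s-3\gamma/4)^2}2\Big)^2.$$

We have $\kappa\le1$ on $[-1,1]\setminus[\gamma/2,\gamma]$. By (4), $\kappa(s)\ge\frac14e^{j\gamma/5}$ when $|s-3\gamma/4|\le\gamma/8$. Let $U$ have density $\bar\kappa=\kappa/\int_{-1}^1\kappa$ on $[-1,1]$. Then

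$$\zeta:=\mathbb P\big[U\notin[\gamma/2,\gamma]\big]\le\frac{32}\gamma e^{-j\gamma/5}\le\frac{40}\gamma e^{-k\gamma/10}.$$

The polynomial $P_0(t)=\int_t^1(s-t)\bar\kappa(s)\,ds$ has degree $4j+2\le2k$ and equals $\mathbb E(U-t)_+$ on $[-1,1]$. It is convex on $\mathbb R$, because $P_0''=\bar\kappa\ge0$. Its tangents at $1$ and $-1$ are $0$ and $\mathbb EU-t$, and $\mathbb EU\ge\gamma/2-2\zeta$.

Thus $P_2=P_0+2\zeta$ dominates $(\gamma/2-t)_+$ on $\mathbb R$. On $[-1,1]$, it is at most $4$ and at most $(\gamma-t)_++3\zeta$. □

### B.2. Every feasible solution is a certificate

**Lemma 2.** *For every feasible $(M_i)$, every $w\in\mathcal X$ and every admissible $P$,*

$$\frac1n\#\{i:\langle w,z_i'\rangle\le0\}\le J+\frac2{\gamma n}\sum_{l=1}^nP(\langle w,z_l\rangle).$$

*Proof.* Suppose that $p$ has degree at most $k$ and $|p|\le L$ on $[-1,1]$. Its Chebyshev coefficients are at most $2L$ in absolute value. By the three-term recurrence, the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Those of $p$ therefore sum to at most $3^{k+1}L$.

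Write $e_0=(1,0)\in\mathbb R^{d+1}$. Representing $\langle w,z\rangle^j$ by the tensor $(0,w)^{\otimes j}\otimes e_0^{\otimes(k-j)}$ gives a tensor $\mathbf p$ with

$$p(\langle w,z\rangle)=\langle\mathbf p,\Phi(z)\rangle,\qquad\|\mathbf p\|\le3^{k+1}L.$$

Both $P(t)$ and $P(t)+t-\gamma/2$ are nonnegative on $\mathbb R$. Each is therefore a sum of two squares of polynomials of degree at most $k$. On $[-1,1]$, these squares are at most $36^k$ and $36^k+1$, respectively. Summing the corresponding operators $\mathbf p\otimes\mathbf p$ gives $A,A'\succeq0$ such that

$$\langle\Phi(z),A\Phi(z)\rangle=P(\langle w,z\rangle),\qquad\langle\Phi(z),(A'-A)\Phi(z)\rangle=\langle w,z\rangle-\gamma/2,$$

$$\mathrm{tr}A+\mathrm{tr}A'\le2\cdot9^{k+1}(2\cdot36^k+1)\le K.$$

The symmetric tensor of $\langle w,z\rangle-\gamma/2$ is $\mathrm{Sym}(A'-A)$. Since $\mathrm{Sym}\,M_i=M_i-R_i$ and $\langle M_i,A'\rangle\ge0$,

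$$\widetilde{\mathbb E}_{M_i}[\langle w,z\rangle]-\frac\gamma2a_i=\langle M_i-R_i,A'-A\rangle\ge-\langle M_i,A\rangle-|\langle R_i,A'-A\rangle|.$$

Also $a_i=\langle e_0^{\otimes k},M_ie_0^{\otimes k}\rangle\ge0$. So if $\langle w,z'_i\rangle\le0$, then $\langle w,\xi_i\rangle\ge\widetilde{\mathbb E}_{M_i}[\langle w,z\rangle]$. Using $1\le(1-a_i)_++a_i$, we obtain for every such $i$

$$1\le(1-a_i)_++\frac2\gamma\Big(|\langle w,\xi_i\rangle|+\langle M_i,A\rangle+|\langle R_i,A'-A\rangle|\Big).$$

The right side is nonnegative for every $i$, so we may average over all indices. The three terms in parentheses are bounded as follows.

- The average of $|\langle w,\xi_i\rangle|$ is at most $N(\xi)$, by (1).
- The average of $\langle M_i,A\rangle$ is at most $\langle\widehat\Sigma,A\rangle+K\|(\overline M-\widehat\Sigma)_+\|_{\mathrm{op}}$.
- The average of $|\langle R_i,A'-A\rangle|$ is at most $\|A'-A\|_F\,\sigma(R)\le K\sigma(R)$.

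Finally, $\langle\widehat\Sigma,A\rangle=\frac1n\sum_lP(\langle w,z_l\rangle)$. □

### B.3. Unseen partners give a good solution

**Lemma 3.** *Suppose that $b_i\in\{0,1\}$, $v_i\in\mathcal X$ and $\eta\ge0$ satisfy*

$$\Sigma':=\frac1n\sum_ib_i\,\Phi(v_i)\otimes\Phi(v_i)\preceq\widehat\Sigma+\eta I.$$

*Then, with $\delta=2^{k/2+1}\sqrt\eta$,*

$$\widehat\Delta_\gamma(h)\le\frac1n\sum_i(1-b_i)+\frac3\gamma\sup_{w\in\mathcal X}\frac1n\sum_ib_i|\langle w,v_i-z_i'\rangle|+\frac{3K}\gamma(\delta+\eta).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$. Write $\Phi_i=\Phi(v_i)$ and set

$$M_i=b_i\,\Pi\Phi_i\otimes\Pi\Phi_i,\qquad r_i=b_i(I-\Pi)\Phi_i.$$

The $M_i$ are feasible. Since $\widehat\Sigma$ is supported on $V$,

$$\overline M=\Pi\Sigma'\Pi\preceq\widehat\Sigma+\eta I,\qquad\frac1n\sum_ir_i\otimes r_i=(I-\Pi)\Sigma'(I-\Pi)\preceq\eta I.$$

In particular, the Gram matrix $G_r$ of the $r_i$ satisfies $G_r\preceq n\eta I$.

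Let $\phi_i$ be any vectors with $\|\phi_i\|^2\le2^k$, and let $G_\phi$ be their Gram matrix. The Gram matrix of the tensors $r_i\otimes\phi_i$ is the entrywise product $G_r\circ G_\phi$. The Schur product theorem gives

$$G_r\circ G_\phi\preceq(n\eta I)\circ G_\phi\preceq n\eta2^kI.$$

Applying this to both terms of

$$E_i:=b_i\,\Phi_i\otimes\Phi_i-M_i=r_i\otimes\Phi_i+\Pi\Phi_i\otimes r_i$$

yields $\sigma(E)\le\delta$. The tensor $\Phi_i\otimes\Phi_i$ is fully symmetric, so $R_i=-(I-\mathrm{Sym})E_i$ and $\sigma(R)\le\delta$.

For $w\in\mathcal X$, the symmetric tensors of the polynomials $1$ and $\langle w,z\rangle$ have norm at most one. Testing the $E_i$ against them gives

$$\frac1n\sum_i|a_i-b_i|\le\delta,\qquad\frac1n\sum_i\big|\widetilde{\mathbb E}_{M_i}[\langle w,z\rangle]-b_i\langle w,v_i\rangle\big|\le\delta.$$

It follows that

$$\frac1n\sum_i|\langle w,\xi_i\rangle|\le\frac1n\sum_ib_i|\langle w,v_i-z'_i\rangle|+2\delta.$$

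Insert these estimates in (2) and use (1). The total remainder is at most $\delta+6\delta/\gamma+2K(\delta+\eta)/\gamma\le3K(\delta+\eta)/\gamma$. □

### B.4. Conclusion of the proof

Let $\omega=\sqrt{(\log n)/n}$.

**Part (a).** Choose a partial plan $\Gamma$ within $1/n$ of the infimum defining $\Delta_\gamma(h)$. Generate the target sample through i.i.d. triples $(b_i,v_i,z'_i)$, independent of the source sample, as follows.

- With probability $|\Gamma|$, set $b_i=1$ and draw $(v_i,z'_i)$ from $\Gamma/|\Gamma|$.
- Otherwise, set $b_i=0$ and $v_i=0$, and draw $z'_i$ from the normalized part of $\nu_h$ not covered by $\Gamma$.

Then $z'_i\sim\nu_h$. Since the first marginal of $\Gamma$ is dominated by $\mu$, we have $\mathbb E\Sigma'\preceq\mathbb E\widehat\Sigma$.

Both $\Sigma'$ and $\widehat\Sigma$ are averages of independent tensors of norm at most $2^k$. Their expected deviations in Frobenius norm are therefore at most $2^k/\sqrt n$. By symmetrization and contraction, the expected uniform deviation of $\frac1n\sum_ib_i|\langle w,v_i-z'_i\rangle|$ over $w\in\mathcal X$ is at most $C/\sqrt n$.

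McDiarmid's inequality now gives, with probability at least $1-1/(2n)$,

$$\Sigma'\preceq\widehat\Sigma+C2^k\omega I,\qquad\frac1n\sum_i(1-b_i)\le1-|\Gamma|+C\omega,$$

$$\sup_{w\in\mathcal X}\frac1n\sum_ib_i|\langle w,v_i-z'_i\rangle|\le\mathrm{cost}(\Gamma)+C\omega.$$

Lemma 3 yields $\widehat\Delta_\gamma(h)\le\Delta_\gamma(h)+C\,648^k\sqrt\omega/\gamma$. Since $648^k\le648\,n^{0.13}$, the remainder is at most $Cn^{-1/10}/\gamma$.

**Part (b).** Fix $w$ within $1/n$ of the infimum defining $\lambda_\gamma$. Almost surely, $\langle w,z_l\rangle\in[\gamma,1]$ for all $l$. Lemma 2 with $P_1$ and Hoeffding's inequality give, with probability at least $1-1/(4n)$,

$$\nu_h[\langle w,z'\rangle\le0]\le\widehat\Delta_\gamma(h)+\frac8\gamma e^{-k\sqrt\gamma}+C\omega.$$

Now apply (3) and $k\ge(\log n)/50$.

**Part (c).** Fix $w$ within $1/n$ of the infimum defining $\lambda'_\gamma$. Use Lemma 2 with $P_2$, and apply Hoeffding's inequality to both samples. With probability at least $1-1/(4n)$,

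$$\nu_h[\langle w,z'\rangle\le0]\le\widehat\Delta_\gamma(h)+\frac2\gamma\mathbb E_\mu(\gamma-\langle w,z\rangle)_++\frac{240}{\gamma^2}e^{-k\gamma/10}+\frac{C\omega}\gamma.$$

Apply (3) again. A union bound over the three parts completes the proof. □

## C. Proofs for Section 4

**Proof of Proposition 2.** The Gram matrix of the $\Phi(z_l)$ has entries $(1+\langle z_l,z_{l'}\rangle)^k$. From it we obtain an orthonormal basis of $V$, in which each $M_i$ is a matrix of order at most $n$.

For $M=\Phi(z_l)\otimes\Phi(z_{l'})$, we have $\widetilde{\mathbb E}_M[1]=1$ and $\widetilde{\mathbb E}_M[z]=(z_l+z_{l'})/2$. By linearity, this determines the $a_i$ and the Gram matrix of the $\xi_i$.

Next, $\langle R_i,R_j\rangle=\langle M_i,M_j\rangle-\langle M_i,\mathrm{Sym}\,M_j\rangle$. Counting the placements of the factors gives

$$\big\langle u^{\otimes k}\otimes v^{\otimes k},\ \mathrm{Sym}(u'^{\otimes k}\otimes v'^{\otimes k})\big\rangle=\binom{2k}k^{-1}\sum_{j=0}^k\binom kj^2\big(\langle u,u'\rangle\langle v,v'\rangle\big)^j\big(\langle u,v'\rangle\langle v,u'\rangle\big)^{k-j}.$$

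So the Gram matrix of the $R_i$ is also computable in polynomial time.

Thus $J$ can be evaluated to any required accuracy by eigenvalue computations and one semidefinite program of order $n$. It is convex, with Lipschitz constant $\mathrm{poly}(n)/\gamma$, on a product of $n$ sets of the form $\{M\succeq0,\ \mathrm{tr}M\le2^k\}$. The ellipsoid method (Grötschel et al., 1988) minimizes it within the stated time. □

**Proof of Theorem 2.** Using $n$ separate source examples, find by convex optimization a vector $h\in\mathcal X$ with margin at least $3\gamma/4$ on all of them. Apply the Rademacher margin bound (Koltchinskii & Panchenko, 2002) to the ramp between $\gamma/2$ and $3\gamma/4$. With probability at least $1-1/n$,

$$\mathrm{err}^{\gamma/2}_{\mathcal S}(h)\le\frac C\gamma\sqrt{\frac{\log n}n}.$$

Take $n=\lceil(C'/(\gamma\varepsilon))^{50/\sqrt\gamma}\rceil$ with $C'$ a large absolute constant. Then this error, the optimization error $1/n$, and the remainders in Theorem 1(a) and (b) are each at most $\varepsilon/8$. Since $\varepsilon\le\gamma\le1/2$, we have $n=(1/\varepsilon)^{O(1/\sqrt\gamma)}$.

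Let $B$ be the computed value plus $\varepsilon/2$. The first inequality follows from Theorem 1(b). The second follows from Theorem 1(a) and Proposition 1. □

## D. Proofs for Section 5

### D.1. Proof of Theorem 3

Set

$$q=\big\lfloor(160\gamma)^{-1/2}\big\rfloor,\qquad m=20\Big\lfloor\frac{\log(1/\varepsilon)}{10\log(1/\gamma)}\Big\rfloor.$$

The assumptions give $q\ge10$, $4q\le\gamma^{-1/2}$, $m\ge40$, and

$$\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\le m\le\frac{2\log(1/\varepsilon)}{\log(1/\gamma)}.$$

**The code.** There is a linear code $\mathcal C\subset\mathbb F_2^m$ of dimension $m/2$ such that all nonzero words of $\mathcal C$ and $\mathcal C^\perp$ have weight at least $m/10$. Indeed, a uniformly random subspace of that dimension contains a given nonzero word with probability at most $2^{-m/2}$, and so does its dual. There are at most $2^{0.47m}$ words of weight at most $m/10$, and $2\cdot2^{-0.03m}<1$.

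Fix a word $b^*$ of weight $m/20$. Every word of the coset $b^*+\mathcal C$ has weight at least $m/20$.

**The reference instance.** For $u=(u_1,\dots,u_m)$ with $u_i\in\{\pm1\}^{4q}$, define the unit vector

$$\phi(u)=\frac1{\sqrt2}\Big(1,\ \frac{u_1u_1^\top}{4q\sqrt m},\dots,\frac{u_mu_m^\top}{4q\sqrt m}\Big).$$

Its dimension is $1+16q^2m=O(\gamma^{-1}\log(1/\varepsilon))$. In the reference instance, both domains are the law of $(x,y)=(\tau\phi(u),\tau)$, where $u$ and $\tau\in\{\pm1\}$ are independent and uniform. The first basis vector has margin $1/\sqrt2$, so the promise holds.

**The hidden instances.** Choose independent uniform subsets $I_1,\dots,I_m$ of $\{1,\dots,4q\}$, each of size $2q$. Write $I=(I_1,\dots,I_m)$, and put

$$s_i=\sum_{j\in I_i}u_{ij},\qquad b_i=s_i/2\bmod2.$$

Then $(-1)^{b_i}=(-1)^q\prod_{j\in I_i}u_{ij}$, and $b_i=1$ implies $s_i^2\ge4$. Fix an irrational $\alpha\in(0,1/(80q^2))$ and set

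$$w_I=\frac1{\sqrt2}\Big(-\alpha,\ \frac{\mathbf 1_{I_1}\mathbf 1_{I_1}^\top}{2q\sqrt m},\dots,\frac{\mathbf 1_{I_m}\mathbf 1_{I_m}^\top}{2q\sqrt m}\Big).$$

We have $\|w_I\|\le1$ and

$$\langle w_I,\phi(u)\rangle=\frac12\Big(\frac{\sum_is_i^2}{8q^2m}-\alpha\Big)\ne0.$$

The hidden source is the reference source conditioned on $b\in b^*+\mathcal C$. On its support, $\sum_is_i^2\ge m/5$. So $w_I$ has margin at least $1/(160q^2)\ge\gamma$ there.

The hidden target has the reference marginal and is labeled by $\mathrm{sgn}\langle w_I,x\rangle$. Hence the promise holds. Its label is $-\tau$ whenever all the $s_i$ vanish, which happens with probability

$$\Big(\binom{2q}q4^{-q}\Big)^m\ge(4q)^{-m/2}\ge\gamma^{m/4}\ge\sqrt\varepsilon>2\varepsilon.\tag{5}$$

**One query.** Target queries have the same expectation in all instances. A source query, averaged over $\tau$, is a function $f(u)$ with values in $[-1,1]$.

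Under uniform $u$, the word $b$ is uniform on $\mathbb F_2^m$. The hidden source therefore has density $\sum_{v\in\mathcal C^\perp}(-1)^{v\cdot(b+b^*)}$ with respect to the reference source. The two expectations of $f$ differ by at most

$$\sum_{v\in\mathcal C^\perp\setminus\{0\}}|\hat f(I_v)|,\qquad I_v=\{(i,j):v_i=1,\ j\in I_i\},$$

where $\hat f$ denotes the Fourier–Walsh coefficients.

For a fixed nonzero $v\in\mathcal C^\perp$, the set $I_v$ is uniform over $\binom{4q}{2q}^{|v|}\ge2^{qm/5}$ distinct sets. Parseval's identity and Cauchy–Schwarz give $\mathbb E_I|\hat f(I_v)|\le2^{-qm/10}$. The expected difference is thus at most

$$2^{m/2}\,2^{-qm/10}\le2^{-qm/20}.\tag{6}$$

**All queries.** Suppose that $Q\le2^{qm/40-1}$. Run the certifier on the reference instance with exact answers. Its queries do not depend on $I$. By (6), Markov's inequality and a union bound, all these answers are also valid for the hidden instance, except with probability $Q^22^{-qm/20}\le1/4$. On the hidden instance, let the oracle give the reference answer whenever it is valid.

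With probability at least $2/3$, the reference run returns $B\le\varepsilon$ and a classifier that disagrees with $\tau$ on mass at most $\varepsilon$. By (5), this classifier has error greater than $\varepsilon\ge B$ on every hidden target.

The failure probability, averaged over $I$, is therefore at least $2/3-1/4>1/3$. This contradicts Definition 1 for some $I$. Hence $Q>2^{qm/40-1}\ge2^{qm/50}$, which is the claimed bound. □

### D.2. Proof of Proposition 3

In this proof, take

$$k=\big\lceil\gamma^{-1/2}\log(8/\varepsilon)\big\rceil,\qquad K=40\cdot324^k,\qquad\eta=\frac\varepsilon{2000\cdot2^kK}.$$

The convex function $h\mapsto\mathbb E_{\mathcal S}(\gamma-y\langle h,x\rangle)_+$ has minimum zero on $\mathcal X$. Run projected subgradient descent to accuracy $\gamma\eta/2$, querying each coordinate of each subgradient. This finds $h$ with $\mathrm{err}^{\gamma/2}_{\mathcal S}(h)\le\eta$ at complexity $\mathrm{poly}(d,1/\gamma,1/\eta)$. The output classifier is $\mathrm{sgn}\langle h,\cdot\rangle$.

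Let $\Psi(z)=2^{-k}(1,z)^{\otimes2k}$, which has norm at most one, and set $H=\mathbb E_{\nu_h}\Psi-\mathbb E_\mu\Psi$. The proof of Lemma 2 shows that the tensor of $P_1(\langle w,\cdot\rangle)$ has norm at most $K$. Apply (3) and Lemma 1 to the promised $w$. The target error is at most

$$\mathbb E_{\nu_h}P_1(\langle w,z'\rangle)\le\varepsilon/2+2^kK\|H\|.$$

So $B=\varepsilon$ is valid whenever $\|H\|\le1000\eta$. If the marginals coincide, then $\|H\|\le2\eta$.

Draw a standard Gaussian tensor $G$ and clip $\langle G,\Psi(z)\rangle$ to $[-1/\eta,1/\eta]$. For each $z$, clipping changes the value by at most $\eta$ in expectation over $G$. After rescaling, two queries of tolerance $\eta^2$ yield a number $Z$ with $\mathbb E|Z-\langle G,H\rangle|\le4\eta$. Return $B=\varepsilon$ if $|Z|\le40\eta$, and $B=1$ otherwise.

If the marginals coincide, then $\mathbb E|Z|\le6\eta$, so $B=\varepsilon$ with probability at least $0.85$. If $\|H\|>1000\eta$, then

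$$\mathbb P[|Z|\le40\eta]\le\mathbb P[|\langle G,H\rangle|\le80\eta]+0.1<0.2.$$

Both requirements of Definition 1 follow. □

### D.3. Proof of Proposition 4

By monotonicity in the margin and the accuracy, it suffices to treat $\gamma=1/(256D^2)$ for large $D$. The accuracy is then $\varepsilon=1/(40\sqrt D)$.

Discard all Gaussian vectors with $\|g\|^2>4D$, and map the others to

$$\phi(g)=\frac1{\sqrt2}\Big(1,\frac{gg^\top}{4D}\Big)\in\mathcal X.$$

For the source, keep the CLWE samples with $\theta\in[3/8,5/8]$, which are a constant fraction, and label them $+1$. For the target, use fresh Gaussian vectors.

If $\theta$ is uniform, the marginals coincide. The promise holds with all target labels equal to $+1$.

Otherwise, we may assume that $|e|\le1/8$ in every sample, since this changes the law of $2^{O(D)}$ samples by $o(1)$ in total variation. Every source vector then satisfies $|\langle v,g\rangle|\ge1/(4\sqrt D)$. Hence

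$$w=\frac1{\sqrt2}\Big(-\frac1{128D^2},\ vv^\top\Big)\in\mathcal X$$

has margin $\gamma$ on the source. Label the target by $w$. Its label is $-1$ when $|\langle v,g\rangle|<1/\sqrt{32D}$. For large $D$, this has probability at least $1/(8\sqrt D)=5\varepsilon$.

Run the certifier, and estimate from $\mathrm{poly}(D)$ fresh target points how often its classifier predicts $-1$. Answer "uniform" exactly when $B\le\varepsilon$ and this frequency is at most $2\varepsilon$.

In the uniform case, we give this answer with probability at least $2/3-o(1)$. In the other case, a valid certificate $B\le\varepsilon$ forces the classifier to predict $-1$ on mass at least $4\varepsilon$. So we give this answer with probability at most $1/3+o(1)$.

This solves CLWE with constant advantage and polynomial overhead. The certifier therefore takes time $2^{\Omega(D)}=2^{\Omega(1/\sqrt\gamma)}$, in dimension $1+D^2=O(1/\gamma)$. □
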